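# Optimally Solving Channel-Coupled Dec-POMDPs: A Complete Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential central planning makes each Bellman backup of a Dec-POMDP polynomial in the size of the occupancy state. That state, however, grows exponentially with the horizon. This paper determines which interactions among agents allow a compact replacement.

We model an interaction as a channel joining otherwise independent subsystems, and classify planning for every fixed number of agents and every class of channels. When agents observe their local states, exactly three cases occur. Planning is NP-complete if the channels are products. It is PSPACE-complete if they are not, but the agents split into non-interacting groups whose members interact only through commonly observed signals. In every other case it is NEXP-complete, and NEXP-hard to approximate within any constant factor. For two agents, the last case arises exactly when a channel can implement oblivious transfer.

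When agents can signal to one another, the same bounds hold for telling values near 1 from values near 0. For instance, a single one-way link that drops packets makes planning NEXP-complete, and acknowledgements bring it down to PSPACE. When local states are hidden, any interaction at all makes planning NEXP-complete.

## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on different information. Their finite-horizon problem is NEXP-complete (Bernstein et al. 2002), and remains hard to approximate (Rabinovich, Goldman, and Rosenschein 2003). Much of the field has therefore searched for forms of interaction under which planning is cheaper. Some are known, such as independent transitions (Becker et al. 2004) and control sharing (Mahajan 2013). Several mild relaxations of independence are known to restore the full difficulty (Allen and Zilberstein 2009). These results treat one model at a time and do not locate the boundary.

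Peralez et al. (2024) distinguish two obstacles to scalability. **Decision entanglement** is the need to optimize the decision rules of all agents together, and they remove it from the backup by planning one agent at a time. **Silent coordination** is the difficulty of defining a state when agents affect one another without sharing what they see. It survives their reformulation: a sequential backup is polynomial in an occupancy state indexed by exponentially many joint histories. This raises the question of which interactions allow the second obstacle to be removed as well.

This paper answers that question. We fix the channels through which agents interact and leave their local dynamics and common reward arbitrary. If the channels satisfy an explicit factorization, a sequential planner needs only a statistic of polynomial size. If they violate it in any way, planning is as hard as for general Dec-POMDPs. Unless PSPACE = NEXP, independence and common information are thus the only properties of a channel that make planning compact.

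Section 2 presents the model and the classification. Section 3 shows that every failure of the factorization is witnessed by one of two small obstructions. Section 4 gives the compact planner, and Section 5 turns either obstruction into a hardness proof. Section 6 classifies familiar interactions, and Section 7 discusses earlier work.

## 2 Channel-Coupled Planning

This section defines the planning problem and states the main results. The number of agents $n\ge2$ is fixed throughout, and $[m]\doteq\{1,\dots,m\}$.

### 2.1 Multi-Agent Formulation

**Definition 1.** A *channel* $W$ consists of a finite input set $C^i$ and output set $Z^i$ for each agent $i$, and rational probabilities $W(z\mid c)$ of joint outputs given joint inputs. The *view* of agent $i$ is $v^i=(c^i,z^i)\in V^i\doteq C^i\times Z^i$. We regard $W$ as a nonnegative function of $v=(v^1,\dots,v^n)$.

**Definition 2.** Let $\Gamma$ be a nonempty, possibly infinite, class of channels. In a *$\Gamma$-coupled Dec-MDP* $M$, agent $i$ has finite sets $X^i$ and $U^i$ of local states and actions. Initial states are drawn independently from distributions $b^i$. Each step $t=0,\dots,\ell-1$ has a channel $W_t\in\Gamma$ and runs as follows.

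1. Agent $i$, in state $x^i$, chooses $u^i$. This determines its input $c^i=e^i_t(x^i,u^i)$.
2. The team earns $r_t(x,u)\in[0,1]$, and the channel draws $z\sim W_t(\cdot\mid c)$.
3. Each agent independently moves to $y^i\sim p^i_t(\cdot\mid x^i,u^i,z^i)$ and observes $(z^i,y^i)$.

As usual, rewards are not observed, and a policy maps an agent's entire private history, including its initial state, to an action. The optimal value is
$$\upsilon^*(M)\doteq\max_\pi\ \frac1\ell\,\mathbb E\Big\{\sum_{t<\ell}r_t(x_t,u_t)\ \Big|\ \pi\Big\}.$$
The problem $\mathrm{PLAN}(\Gamma)$ takes $M$, given by explicit rational tables for each $t$, and asks whether $\upsilon^*(M)$ reaches a given rational threshold.

A channel need not be a communication device. Taking $c^i=(x^i,u^i)$ and $y^i=z^i$ expresses any joint dynamics on the local states. The class $\Gamma$ simply records which interactions are allowed.

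### 2.2 The Classification

**Definition 3.** $\Gamma$ is *separable* if there is a partition $\mathcal G$ of the agents into groups such that every $W\in\Gamma$ can be written as
$$W(v)=\prod_{i\in[n]}\varphi^i(v^i)\ \prod_{G\in\mathcal G}\mathbf 1\{\omega^i(v^i)\text{ is the same for all }i\in G\}.\tag{1}$$
Here the *weights* $\varphi^i\ge0$ and *label maps* $\omega^i$ may depend on $W$. $\Gamma$ is *independent* if this holds with singleton groups.

In words, different groups do not interact, and the members of a group are tied only by a label that all of them see.

**Theorem 1** (Proof in Appendix D.1). *For every $n\ge2$ and every $\Gamma$, the problem $\mathrm{PLAN}(\Gamma)$ is*

- *(a) NP-complete if $\Gamma$ is independent;*
- *(b) PSPACE-complete if $\Gamma$ is separable but not independent;*
- *(c) NEXP-complete otherwise.*

*In cases (b) and (c), approximating $\upsilon^*$ within any constant factor is hard for the same class.*

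The $\epsilon$-optimal solvers of the literature aim at an additive error. Say that agent $i$ *signals* to agent $j$ if, for some $W\in\Gamma$, two joint inputs that differ only in $c^i$ give different distributions to $z^j$. Call $\Gamma$ *connected* if the resulting directed graph is strongly connected, or if $n=2$ and it has at least one arc. A connected class is never independent.

**Theorem 2** (Proof in Appendix D.1). *Let $\Gamma$ be connected and fix $0<\epsilon<1/2$. Distinguishing $\upsilon^*\ge1-\epsilon$ from $\upsilon^*\le\epsilon$ is PSPACE-complete if $\Gamma$ is separable, and NEXP-complete otherwise.*

The classification extends to Dec-POMDPs with *hidden local states*. There, agent $i$ observes $z^i$ but only a given function of its local state.

**Corollary 1** (Proof in Appendix D.2). *With hidden local states, $\mathrm{PLAN}(\Gamma)$ is PSPACE-complete if $\Gamma$ is independent, and NEXP-complete otherwise.*

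## 3 Exhibiting the Obstructions

This section characterizes separability by forbidden patterns. A *box* is a product $B=B^1\times\dots\times B^n$ of nonempty *sides* $B^i\subseteq V^i$.

**Definition 4.** A channel $W$ has a *noisy link* between agents $i\ne j$ if, for some sides $B^k$ with $k\ne i,j$, the matrix
$$A(v^i,v^j)\doteq\sum_{v^k\in B^k,\ k\ne i,j}W(v)\tag{2}$$
has a nonsingular $2\times2$ submatrix with at least three nonzero entries.

It has a *clean link* on a set $S$ of at least two agents if some box satisfies two conditions:

- $|B^i|=2$ for $i\in S$, and $|B^i|=1$ otherwise;
- $W$ is nonzero at exactly two points of the box, and these differ in every coordinate of $S$.

A clean link is a bit known to the members of $S$ and to nobody else. A noisy link is a correlation that common knowledge does not explain. The links of $\Gamma$ are those of its channels.

**Theorem 3** (Proof in Appendix A). *$\Gamma$ is separable if and only if it has no noisy link and the sets of any two of its clean links are equal or disjoint. It is independent if and only if it has no link of either kind.*

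For $n=2$, only noisy links can obstruct separability. The same pattern is known in cryptography. A two-party channel contains it exactly when, with the help of noiseless communication, the channel implements oblivious transfer against passive adversaries (Kilian 2000; Maji, Prabhakaran, and Rosulek 2012). So two-agent planning falls in case (c) exactly when some channel of $\Gamma$ is complete for secure computation. Our proofs do not use this equivalence.

## 4 Exploiting Separability

This section shows that under (1) a sequential planner can discard joint histories. The *label history* $\lambda$ of an agent lists the labels of its past views. All members of a group have the same one.

**Theorem 4** (Proof in Appendix B). *If $\Gamma$ is separable, some optimal joint policy has the form $u^i_t=a^i_t(\lambda,x^i_t)$. For such a policy, let $s^i_{0,\emptyset}\doteq b^i$ and, for each label $\beta$,*
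$$s^i_{t+1,\lambda\beta}(y)\doteq\sum_{x\in X^i}\ \sum_{z:\ \omega^i_t(c,z)=\beta}s^i_{t,\lambda}(x)\,\varphi^i_t(c,z)\,p^i_t(y\mid x,u,z),\tag{3}$$
*where $u=a^i_t(\lambda,x)$ and $c=e^i_t(x,u)$. Then*
$$\Pr\{x_t=x,\,u_t=u\}=\prod_{G\in\mathcal G}\ \sum_\lambda\ \prod_{i\in G}s^i_{t,\lambda}(x^i)\,\mathbf 1\{u^i=a^i_t(\lambda,x^i)\}.\tag{4}$$
*Consequently $\mathrm{PLAN}(\Gamma)$ is in PSPACE, and in NP if $\Gamma$ is independent.*

The statistic attached to a label history is one vector of length $|X^i|$ per agent. Each vector is updated in polynomial time from that agent's decision rule alone. A planner can thus visit label histories depth first, select rules one agent at a time, and never store more than polynomially many bits.

By Savitch's theorem, any planner that selects and evaluates a policy within polynomial memory places the problem in PSPACE. Theorem 1(c) therefore rules out such a planner for every non-separable class, unless PSPACE = NEXP.

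## 5 The Sequential-Move Reduction

This section establishes the lower bounds. The usual reductions use the hidden state as a referee that questions both agents. No such referee is available here: each agent sees its own local state, and the channel is not ours to design. We first extract simple primitives from links, and then build a proof system from them.

### 5.1 From Links to Protocols

A *line* on a set $S$ lets any member send a bit to all members. Other agents receive nothing.

A *wire* from $i$ to $j$ is given by two fixed distributions $\nu_0\ne\nu_1$. When $i$ sends the bit $b$, agent $j$ receives a sample of $\nu_b$, and nobody else receives anything. The wire is *erasing* if some symbol $\bot$ has $\nu_0(\bot)=\nu_1(\bot)=\theta>0$.

**Definition 5.** A *protocol* gives each agent a register with polynomially many values, and has a fixed sequence of moves. In a move, one agent does one of the following:

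- it updates its register by a prescribed, possibly random, rule;
- it sends a prescribed bit of its register;
- it *chooses* a bit and stores it.

Only choices are controlled by policies, and a policy sees the whole history of its agent's register. A protocol uses either lines only, or one wire whose endpoints are the only agents that choose. At the end, one register accepts or rejects. The *value* of the protocol is the largest probability of acceptance.

A protocol is a sequential-move Dec-POMDP in the sense of Peralez et al. (2024). The next lemma converts it into a simultaneous-move problem over the given channels.

**Lemma 1** (Proof in Appendix C.1). *A clean link of $\Gamma$ on $S$ provides a line on $S$, and a wire between any two members of $S$. A noisy link provides an erasing wire in either direction. Given a protocol of value $p$ over a fixed set of these primitives, one can construct in polynomial time:*

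1. *a $\Gamma$-coupled $M$ and a rational $\kappa>0$ with $\upsilon^*(M)=\kappa p$;*
2. *for any fixed $\epsilon>0$, a $\Gamma$-coupled $M$ with $|\upsilon^*(M)-p|\le\epsilon$, provided that the signalling graph is strongly connected, or that $n=2$ and the protocol uses a wire whose sender signals to its receiver.*

### 5.2 From Protocols to Hardness

Given sets $D_1,\dots,D_m\subseteq[m]$, call $f\colon\{0,1\}^m\to\{0,1\}^m$ *admissible* if each output $f_j$ depends only on the coordinates in $D_j$.

**Lemma 2** (Proof in Appendix C.2). *For every language in NEXP, a polynomial-time reduction produces an integer $m\ge2$, sets $D_1,\dots,D_m$, and a circuit $\Phi(\xi,a)$ on $\xi,a\in\{0,1\}^m$ with $m$ gates of fan-in at most two, such that:*

- *on yes-instances, some admissible $f$ has $\Phi(\xi,f(\xi))=1$ for all $\xi$;*
- *on no-instances, every admissible $f$ has $\Phi(\xi,f(\xi))=0$ for at least $1/8$ of all $\xi$.*

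Our protocols have three roles. A *prover* sees all of $\xi$ and announces $a$. A *checker* secretly inspects a few bits. A *guesser* must predict $a_j$ while missing one bit $\xi_k$ with $k\notin D_j$. The guesser can succeed reliably only if $a_j$ rarely depends on such bits, which forces the prover to be nearly admissible.

A *record* $w$ lists a string $\xi'$, a string $a$, and a value for every gate of $\Phi(\xi',a)$. A gate is *correct* in $w$ if its listed value follows from its listed inputs and, for the output gate, equals 1. Each round begins with the checker drawing a *test* $(j,k,h,g)$ uniformly from $[m]^4$. All strings are handled one bit at a time.

**Round A (one erasing wire).** The sender is the prover. The receiver is both checker and guesser. Every bit is sent $K$ times.

1. The prover's register draws a uniform $\xi$ and sends it. Put $\xi''\doteq\xi$.
2. The guesser chooses a bit $\hat a$.
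3. The prover chooses a record $w$ and sends it.

The round *counts* if all $K$ symbols received for $\xi_k$ in step 1 are $\bot$.

**Round B (lines on distinct intersecting sets).** Name the sets so that $S'\not\subseteq S$. Take a checker in $S\cap S'$, a guesser in $S'\setminus S$, and a prover in $S$ other than the checker.

1. The prover's register draws a uniform $\xi$ and sends it on $S$. The prover chooses the rest of a record $w$ with $\xi'\doteq\xi$ and sends it on $S$.
2. The checker sends $(j,k)$ on $S'$.
3. The prover chooses a string $\xi''$ and sends it on $S$. The checker forwards it on $S'$, with the $k$-th bit replaced by 0.
4. The guesser chooses $\hat a$ and sends it on $S'$.

Every such round counts.

In both versions, a round *fails* if it counts and one of the following holds:

- (i) gate $g$ is incorrect in $w$;
- (ii) $h\ne k$ and $\xi'_h\ne\xi''_h$;
- (iii) $k\notin D_j$ and $\hat a\ne a_j$.

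The checker stores only the test, a constant number of bits, and a counter for decoding.

**Lemma 3** (Proof in Appendix C.3). *Fix $0<\epsilon<1/2$. Every language in NEXP reduces in polynomial time to protocols of value at least $1-\epsilon$ on yes-instances and at most $\epsilon$ on no-instances. Any one erasing wire suffices, as do any two lines on distinct intersecting sets. For languages in PSPACE, any one wire suffices.*

## 6 Examples

This section applies the classification to familiar interactions. Each entry of Table 1 concerns the worst case over local dynamics and rewards.

| Interaction | $n$ | Structure | Complete for |
|---|---|---|---|
| None | any | independent | NP |
| Noiseless broadcast of one bit per agent | any | one group | PSPACE |
| Two disjoint pairs, each with a noiseless link | 4 | two groups | PSPACE |
| One-way packet drops, acknowledged | 2 | one group | PSPACE |
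| One-way packet drops, unacknowledged | 2 | noisy link | NEXP |
| One-way binary symmetric channel | 2 | noisy link | NEXP |
| Shared medium reporting only collisions | 2 | noisy link | NEXP |
| Shared medium reporting idle, success or collision | 2 | one group | PSPACE |
| Shared medium reporting idle, success or collision | 3 | noisy link | NEXP |
| Noiseless broadcast and one private noiseless link | 3 | overlapping clean links | NEXP |

*Table 1: Complexity with observed local states, for any rational drop or flip probability $0<q<1/2$.*

In the separable rows, the label is the broadcast or delivered message, the fact of a drop, or the pair of inputs. The noisy links are witnessed by
$$\begin{pmatrix}1-q&q\\0&q\end{pmatrix},\qquad\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
The last matrix comes from the views reporting no collision when $n=2$, and from those reporting success when $n=3$.

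Arbitrarily small noise thus moves planning from PSPACE to NEXP. The last row shows that noise is not needed either: it is enough that two agents in a broadcasting team can also talk privately.

The connectivity hypothesis of Theorem 2 cannot simply be dropped, unless all of NEXP can be solved in time exponential in a quasi-polynomial.

**Proposition 1** (Proof in Appendix D.3). *Let $n=2$, and let the only channel have no inputs and output two fair bits with rational correlation $\varrho\in(0,1)$. Then $\mathrm{PLAN}(\Gamma)$ is NEXP-complete, but an additively $\epsilon$-optimal policy can be found in time $\exp(N^{O(\log N)})$, where $N=|M|/\epsilon$.*

This proposition uses only the weakness of a source without inputs. Such a source gives the agents no way to report which of its samples were useful.

## 7 Discussion

This paper identifies the channels for which a sequential planner can work with a compact statistic, and shows that all others carry the full complexity of Dec-POMDPs. For those, no planner that performs exponentially many backups on exponentially large occupancy states can guarantee even a constant-factor approximation, unless EXP = NEXP. Further guarantees must come from assumptions on the local dynamics or the rewards. The classification is complete for exact planning. For additive approximation it covers connected classes, and the remaining ones, such as general non-signalling channels, are left open.

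Case (a) of Theorem 1 is known (Goldman and Zilberstein 2004; Becker et al. 2004). Theorem 4 extends the conditional-independence argument of Mahajan (2013), within the common-information approach of Nayyar, Mahajan, and Teneketzis (2013), to general labels and several groups. The main contribution here is the converse. The closest earlier attempts at a boundary are by Shen, Becker, and Lesser (2006), who relate membership in NP to short encodings of interaction histories, and by Allen and Zilberstein (2009), who prove NEXP-hardness for particular models. Liu, You, and Zhang (2026) give hardness results and algorithms for communication that is always shared with the whole team. To our knowledge, no earlier work classifies planning over an arbitrary prescribed channel. The importance of acknowledgements is familiar from linear control over lossy networks (Schenato et al. 2007), and Table 1 gives it a complexity-theoretic form.

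Several ingredients have antecedents. For two agents, condition (1) is also the block-rank-one condition of Bulatov and Grohe (2005) for partition functions. Pairing samples to obtain an erasure comes from oblivious-transfer constructions (Crépeau, Morozov, and Wolf 2004). Secret checks by a verifier with little memory appear in Papadimitriou and Tsitsiklis (1987) and Feige and Shamir (1992). Lemma 2 is a gap version of the dependency formulas of Peterson and Reif (1979), proved with the algebraic methods of Lund et al. (1992) and Feige and Lovász (1992).

# Supplementary Material

## A On the Structure of Channels

Let $B$ be a box and $(I,J)$ a partition of the agents. The *flattening* of $W$ on $B$ is the matrix of its values, with rows indexed by $v^I$ and columns by $v^J$.

### A.1 Links Across a Cut

**Lemma 4.** *Suppose $W$ has no noisy link. If a flattening of $W$ on $B$ has rank at least two, then $B$ contains a clean link whose set meets both $I$ and $J$.*

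*Proof.* Shrink $B$ to a minimal box on which the rank is at least two. A nonsingular $2\times2$ submatrix involves at most two views per agent, so $|B^i|\le2$ for all $i$. Let $S$ be the set of agents with two views. It meets both $I$ and $J$.

Take $i\in S\cap I$. The value of $v^i$ splits the rows into two halves. By minimality each half has rank at most one, so the halves span two different lines. Hence two nonzero rows are proportional exactly when they have the same $v^i$.

This holds for every $i\in S\cap I$. So there are exactly two nonzero rows, and their indices differ at every agent of $S\cap I$. The same argument applies to the columns. Together they form a nonsingular $2\times2$ matrix.

For any $i\in S\cap I$ and $j\in S\cap J$, this matrix is the restriction of (2) to $B^i\times B^j$. Since there is no noisy link, it has exactly two nonzero entries, in different rows and columns. Thus $B$ is a clean link on $S$. ∎

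### A.2 Proof of Theorem 3

**Separable classes have no obstruction.** Assume (1). If $i$ and $j$ lie in different groups, the matrix (2) has rank at most one. If they lie in the same group, it has the form
$$\varphi^i(v^i)\,\varphi^j(v^j)\,\psi(\omega^i(v^i))\,\mathbf 1\{\omega^i(v^i)=\omega^j(v^j)\}.$$
A $2\times2$ submatrix with three nonzero entries then involves a single label, so it is singular. Hence there is no noisy link.

Now take a clean link on $S$ with support points $p,q$, and a group $G$ meeting $S$. The point equal to $q$ on $G$ and to $p$ elsewhere lies in the box and in the support. It differs from $p$, so it equals $q$, and $S\subseteq G$.

If $S\ne G$, then $p$ and $q$ share the view of a member of $G$, and so share its label. The whole box, which has at least four points, would then lie in the support. Therefore $S=G$. In particular, an independent class has no clean link.

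**Factoring across groups.** Conversely, assume there is no obstruction. Let the groups be the sets of the clean links of $\Gamma$, together with a singleton for each remaining agent. If $\Gamma$ has no link, all groups are singletons.

Fix $W\in\Gamma$ and normalize it to a probability distribution $\mu$ on joint views. No clean link meets both a group and its complement. By Lemma 4, the views of each group are independent of all the others. So $\mu=\prod_G\mu_G$, where $\mu_G$ denotes the marginal.

It remains to factor $\mu_G$ when $|G|\ge2$. Fix the views outside $G$ at a point of positive probability, so that $W$ becomes proportional to $\mu_G$. Boxes now refer to the agents of $G$. Two facts hold.

- **(α)** On a box with a singleton side, $\mu_G$ is a product of functions of the individual views. Otherwise some flattening has rank at least two, and Lemma 4 gives a clean link on a proper subset of $G$.
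- **(β)** A $2\times2$ slice, in which two agents vary and the others are fixed, is singular if it has three nonzero entries. Otherwise it is a noisy link. Its fourth entry is therefore nonzero too.

**Factoring within a group.** Write $p[i\leftarrow v]$ for $p$ with its $i$-th coordinate replaced by $v$. Let $K$ be a maximal box contained in the support of $\mu_G$. We claim that a support point $q$ lies in $K$ as soon as $q^i\in K^i$ for one agent $i$.

Suppose instead that $q^j\notin K^j$ for some $j$. Take any $p\in K$ and put $p'=p[i\leftarrow q^i]\in K$. By (α), $\mu_G$ is a product on the smallest box containing $p'$ and $q$. It is nonzero at both points, hence on that whole box, and in particular at $p'[j\leftarrow q^j]$.

If $p\ne p'$, apply (β) to the points $p$, $p'$ and $p'[j\leftarrow q^j]$. In either case $p[j\leftarrow q^j]$ is in the support. So $q^j$ can be added to $K^j$, which contradicts maximality and proves the claim.

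Suppose two maximal boxes $K,K'$ share a view of agent $i$. The claim gives $K'^j\subseteq K^j$ for all $j\ne i$. Applying it again with such a $j$ gives $K'\subseteq K$, so $K'=K$. The support is thus a union of boxes with pairwise disjoint sides. Label each view by the box it belongs to, and give weight zero to views that belong to none.

On one such box $K$, all $2\times2$ slices are positive, and singular by (β). So $\log\mu_G$ is a sum of functions of the individual views. For any fixed $p\in K$,
$$\mu_G(v)=\mu_G(p)^{1-|G|}\prod_{i\in G}\mu_G(p[i\leftarrow v^i]),\qquad v\in K.$$
This yields (1). The weights are rational, with bit length polynomial in the description of $W$. ∎

## B Proof of Theorem 4

**Factorization.** Fix any deterministic joint policy. Give each private history of agent $i$ up to step $t$ the weight
$$b^i(x^i_0)\prod_{\tau<t}\varphi^i_\tau(c^i_\tau,z^i_\tau)\,p^i_\tau(x^i_{\tau+1}\mid x^i_\tau,u^i_\tau,z^i_\tau).$$
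By (1), the probability of a joint history is the product of these weights if the label histories agree within each group, and zero otherwise.

Let $\bar s^i_{t,\lambda}(x,u)$ be the total weight of the private histories that have labels $\lambda$, end in $x$, and lead to action $u$. Summing over histories gives
$$\Pr\{x_t=x,\,u_t=u\}=\prod_G\sum_\lambda\prod_{i\in G}\bar s^i_{t,\lambda}(x^i,u^i).$$
For policies of the stated form, this is (3) and (4).

**Sufficiency.** Fix the policies of all agents except $i$. The value then equals $\sum_{t,\lambda,x,u}\bar s^i_{t,\lambda}(x,u)R_t(\lambda,x,u)$, with coefficients $R_t$ that do not depend on the policy of $i$. Put $Q_\ell\doteq0$ and, with $c=e^i_t(x,u)$,
$$Q_t(\lambda,x,u)\doteq R_t(\lambda,x,u)+\sum_{z,y}\varphi^i_t(c,z)\,p^i_t(y\mid x,u,z)\max_{u'}Q_{t+1}\big(\lambda\,\omega^i_t(c,z),y,u'\big).$$
All weights are nonnegative. By backward induction, a private history and its extensions contribute at most its weight times $\max_uQ_t(\lambda,x,u)$, and the greedy policy attains this bound. So agent $i$ has a best response of the stated form. Starting from an optimal joint policy, replace the agents' policies one after another.

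**Complexity.** Use the partition from Appendix A.2. Guess weights and labels of polynomial size for each $W_t$, and verify (1).

For each group, traverse the tree of label histories depth first. At node $\lambda$ of depth $t$, guess the rules $a^i_t(\lambda,\cdot)$. Add the corresponding term of (4) to a table indexed by $(t,x^G,u^G)$, and descend using (3). At the end, compute the value from these tables and compare it with the threshold.

The stack has depth $\ell$, and all numbers have polynomial bit length over a common denominator. The procedure runs in nondeterministic polynomial space, which equals PSPACE. If $\Gamma$ is independent, the labels can be taken constant. Each tree is then a path, and the procedure runs in nondeterministic polynomial time. ∎

## C On the Reduction

### C.1 Proof of Lemma 1

Registers become parts of local states and choices become actions. Everything else is written into the maps $e^i_t$ and kernels $p^i_t$, so policies cannot alter it. At steps that need no channel, fixed inputs are fed to a fixed channel. We call the resulting outputs *idle*. It remains to implement transmissions.

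**Trials.** Let $\alpha_0,\alpha_1$ be the sender's two views in the link. A *trial* uses the link's channel twice, with all inputs drawn uniformly by the local kernels. The two joint views are independent, each with law proportional to $W$. Each agent then computes a flag.

- The sender raises its flag if its views are $(\alpha_s,\alpha_{1-s})$ for some $s\in\{0,1\}$.
- The receiver of a wire always raises its flag.
- Any other agent $k$ raises its flag if both of its views lie in $B^k$.

The trial *succeeds* if all flags are raised. This happens with a fixed rational probability $\sigma>0$.

For a line, a successful trial consists of the link's two support points, in a uniformly random order $s$. Each member of $S$ can read $s$ from its own views. The views of the other agents are constant.

For a wire, the rows $\alpha_0,\alpha_1$ of (2) are not proportional. Normalize them to distributions $\mu_0\ne\mu_1$. The probability of success with order $s$ and receiver's views $(v,v')$ is proportional to $A(\alpha_s,v)A(\alpha_{1-s},v')$. Given success, $s$ is therefore uniform, and the receiver's pair has law
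$$\nu_s\doteq\mu_s\otimes\mu_{1-s}.$$
These two laws differ, and swapping the pair exchanges them. For a noisy link, the two rows have a common nonzero column $\beta$. The symbol $\bot\doteq(\beta,\beta)$ then makes the wire erasing.

To send $b$, the sender computes the *mask* $d=s\oplus b$. Given $d$, the members of a line recover $b=s\oplus d$, and the receiver of a wire swaps its pair if $d=1$. For either value of $b$, the delivered symbol has the required law, and $d$ is uniform and independent of it.

**A reference process.** Suppose for now that announcements are free. Each transmission runs $L$ trials, announces all flags, and uses the first successful trial, whose mask is announced. If none succeeds, the sender announces a fair coin and a default symbol is delivered.

Let $\Omega$ collect the flags, the masks, the views in unused trials, and the idle outputs. Given the earlier parts of $\Omega$, each new part is independent of the rest of the past. If the transmission has a successful trial, the delivered symbol has the required law whatever that new part is. Hence the law of $\Omega$ does not depend on the policies, and we may draw $\Omega$ in advance.

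Fix a value of $\Omega$ in which every transmission has a successful trial. The registers then evolve as in the protocol. Consider an agent that makes choices. Its views in a used trial are either constant, or determined by the mask and by the bit it sent or the symbol it received. Its full history is therefore a function of its register history.

It follows that every policy accepts with conditional probability at most $p$. An optimal policy of the protocol attains $p$ for all such values of $\Omega$ at once.

**Part 1.** Take $L=1$ and announce nothing. All agents proceed as if every trial had succeeded with mask 0. An agent whose flag is down, or a sender whose mask is 1, sets a permanent abort bit. The only reward is 1 at the last step, paid if the protocol accepts and nobody has aborted.

Nobody aborts exactly when all trials succeed with mask 0. This event is determined by $\Omega$, and on it the process coincides with the reference process. Its probability $\kappa_0$ is the product of $\sigma/2$ over all transmissions. So $\upsilon^*(M)=\kappa_0p/\ell$.

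**Part 2.** If $i$ signals to $j$, then $i$ can convey a bit by repeating one of the two witnessing inputs $L$ times, while the other agents use their fixed witnessing inputs. Agent $j$ decodes by counting one output symbol, with error probability $e^{-cL}$ for a constant $c>0$.

Relay each announcement to all agents along such arcs. When $n=2$ and the protocol uses a wire, the receiver's flag is constant, so only the sender has anything to announce.

Add these relay steps to the reference process, with the true bits as inputs, and add their outputs to $\Omega$. This preserves the properties of $\Omega$, since those outputs depend only on announced bits and fresh noise.

Call $\Omega$ *bad* if some transmission has no successful trial or some relayed bit is decoded wrongly. For a protocol with $T$ moves, $L=O(\log(T/\epsilon))$ makes the probability of this event at most $\epsilon/2$. Outside it, the real and reference processes coincide.

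Finally, append steps that pay 1 if the protocol accepted, until they fill a fraction $1-\epsilon/2$ of the horizon. All other rewards are zero. Then $(1-\epsilon/2)^2p\le\upsilon^*(M)\le p+\epsilon/2$.

In both parts, a local state holds the register, a constant number of views and bits, and a counter. Since $n$ is fixed, all tables have polynomial size. ∎

### C.2 Proof of Lemma 2

We use the oracle-proof characterization of NEXP (Babai, Fortnow, and Lund 1991; see Arora and Barak 2009, Chapter 11). Every language in NEXP has a polynomial-time verifier of the following kind. From the input and a uniform string $\rho$, it computes addresses $q_1,\dots,q_Q\in\{0,1\}^d$, reads those bits of a table $\Pi$, and decides. On yes-instances, some table is always accepted. On no-instances, every table is rejected with probability at least $1/2$.

Let $\mathbb F$ be a field of characteristic two with $2d\le|\mathbb F|<4d$. The string $\xi$ encodes $\rho$ and a point $y\in\mathbb F^d$. The string $a$ encodes the following objects, whose allowed dependencies define the sets $D_j$:

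- a bit $b_e$ for each $e\in[Q]$, depending on $\rho$;
- an affine map $\psi_{e,i}\colon\mathbb F\to\mathbb F$ for each $e\in[Q]$ and $i\in[d]$, depending on $\rho,y_1,\dots,y_{i-1}$;
- an element $\gamma\in\mathbb F$, depending on $y$ only.

Say that *chain $e$ holds* if
$$\psi_{e,1}(q_{e,1})=b_e,\qquad\psi_{e,i+1}(q_{e,i+1})=\psi_{e,i}(y_i)\ \text{ for }i<d,\qquad\psi_{e,d}(y_d)=\gamma.$$
The circuit $\Phi$ checks that the verifier accepts the answers $(b_e)$ and that every chain holds. Dummy variables and gates make the length of $\xi$, the length of $a$ and the number of gates equal.

**Yes-instances.** Let $P$ be the multilinear extension of a table that is always accepted. Take $b_e=P(q_e)$, $\gamma=P(y)$ and $\psi_{e,i}(t)=P(y_1,\dots,y_{i-1},t,q_{e,i+1},\dots,q_{e,d})$. All checks pass.

**No-instances.** Fix an admissible map. Call $(\rho,e)$ *reliable* if chain $e$ holds for more than $3/4$ of all $y$.

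Suppose two reliable pairs have the same address but different answers. Denote their affine maps by $\psi_i$ and $\psi'_i$. Both chains hold for more than half of all $y$, and for such $y$ we have $\psi_1\ne\psi'_1$. At the last index $i$ with $\psi_i\ne\psi'_i$, the chain equations give $\psi_i(y_i)=\psi'_i(y_i)$. For $i=d$, this uses that $\gamma$ does not depend on $\rho$.

Two distinct affine maps fixed before $y_i$ agree at $y_i$ with probability at most $1/|\mathbb F|$. So both chains hold for at most a fraction $d/|\mathbb F|\le1/2$ of all $y$, a contradiction.

The reliable answers thus agree with a single table, which the verifier rejects for at least half of all $\rho$. Take such a $\rho$. If all pairs $(\rho,e)$ are reliable, then $\Phi=0$ for every $y$. Otherwise some chain breaks for at least $1/4$ of all $y$. Hence $\Pr\{\Phi=0\}\ge1/8$. ∎

### C.3 Proof of Lemma 3

**One round on a no-instance.** Fix the policies, the history of all earlier rounds, and condition on the current round counting. In Round A, this event has probability $\theta^K$ whatever $\xi$ and the test are. So $\xi$ and the test remain independent and uniform. Both versions have the following properties.

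1. The record $w$ is a function of $\xi$. In particular, $a=a(\xi)$.
2. The string $\xi''$ is a function of $(\xi,j,k)$.
3. The guess $\hat a$ is a function of the test, of $\xi''$ outside position $k$, and of independent noise.
4. One of $\xi'$ and $\xi''$ equals $\xi$ by construction.

Let $\delta$ be the conditional probability that the round fails, judged on the bits actually sent.

Since $g$ is independent of $w$, condition (i) shows that $w$ has an incorrect gate with probability at most $m\delta$. Let $E$ be the event that $\xi'$ and $\xi''$ differ outside position $k$. Since $h$ is independent of $(\xi,j,k)$, condition (ii) gives $\Pr\{E\}\le m\delta$.

The event $\xi'\ne\xi$ can occur only in Round A. There $\xi''=\xi$ and $k$ is independent of $(\xi,\xi')$, so this event implies $E$ with probability at least $1-1/m\ge1/2$. Hence $\Pr\{\xi'\ne\xi\}\le2m\delta$, and
$$\Pr\{\Phi(\xi,a(\xi))=0\}\le3m\delta.\tag{5}$$

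Let $a^\circ$ be the value of the function in property 3 when $\xi$ replaces $\xi''$. Outside $E$ we have $a^\circ=\hat a$, so condition (iii) gives
$$\Pr\{k\notin D_j\text{ and }a^\circ\ne a_j(\xi)\}\le(m+1)\delta.$$
Let $I_{jk}$ be the probability that flipping $\xi_k$ changes $a_j(\xi)$. The bit $a^\circ$ does not depend on $\xi_k$. Given $(j,k)$, it therefore differs from $a_j(\xi)$ with probability at least $I_{jk}/2$. This yields
$$\sum_j\sum_{k\notin D_j}I_{jk}/2\le m^2(m+1)\delta.\tag{6}$$

Draw an independent uniform $\zeta\in\{0,1\}^m$. Let $f_j(\xi)$ be the value of $a_j$ at the string equal to $\xi$ on $D_j$ and to $\zeta$ elsewhere. Replace the coordinates outside $D_j$ one at a time. The replacement at $k$ changes $a_j$ with probability $I_{jk}/2$.

So for some fixed $\zeta$, the admissible map $f$ differs from $a$ with probability at most the left side of (6). Lemma 2 and (5) now give
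$$1/8\le\big(3m+m^2(m+1)\big)\delta\le3m^3\delta.$$
Thus $\delta\ge1/(24m^3)$.

**Repetition.** Let $R\doteq\lceil48m^3\ln(1/\epsilon)\rceil$. In Round A, the receiver decodes each bit by counting a symbol whose probability differs under $\nu_0$ and $\nu_1$. A round transmits $4m$ bits. By Hoeffding's inequality, we can take $K=O(\log(m/\epsilon))$ so that, in a counted round, all bits except the erased one are decoded correctly with probability at least $1-\eta$, where
$$\eta\doteq\min\{1/(48m^3),\ \epsilon/(2R)\}.$$
Conditions (i)–(iii) never use the erased transmission. Round B has no decoding errors.

Let $\vartheta$ be the probability that a round counts, so $\vartheta=\theta^K$ or $\vartheta=1$. Run $\lceil R/\vartheta\rceil$ rounds, which is polynomially many. Accept if no round fails according to the decoded bits.

On a no-instance, each round is judged to fail with probability at least $\vartheta(\delta-\eta)\ge\vartheta/(48m^3)$, whatever the past. The protocol accepts with probability at most $e^{-R/(48m^3)}\le\epsilon$.

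On a yes-instance, take $f$ from Lemma 2. The prover uses $\xi'=\xi''=\xi$, $a=f(\xi)$ and the true gate values. When $k\notin D_j$, the guesser computes $f_j(\xi)$ from the other bits. Rejection then requires a decoding error in a counted round. This has probability at most $\lceil R/\vartheta\rceil\vartheta\eta\le2R\eta\le\epsilon$.

**Languages in PSPACE.** Every such language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Lund et al. 1992; Shamir 1992). Let $m$ bound both the length of its transcript and the size of the verifier's decision circuit.

In one round, the prover's register draws the verifier's coins and the prover chooses the replies, in their proper order. The prover then chooses values for all gates of the decision circuit. Every bit is sent $K$ times over the wire. The checker verifies one secret, uniformly random gate.

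On a yes-instance, the prover can make all gates correct. On a no-instance, some gate is incorrect with probability at least $1/2$, so the round fails with probability at least $1/(2m)$. The same repetition, with $\vartheta=1$, completes the proof. ∎

## D On the Classification

### D.1 Proofs of Theorems 1 and 2

A joint policy can be guessed and evaluated in exponential time, so $\mathrm{PLAN}(\Gamma)$ is always in NEXP. Theorem 4 gives the other two upper bounds.

For NP-hardness, take a 3-CNF formula and $\ell=1$. Agent 1 starts at a uniformly random clause and picks one of its literals. Agent 2 starts at a uniformly random variable and picks a truth value. The reward is 0 if that value falsifies the chosen literal, and 1 otherwise. Then $\upsilon^*=1$ exactly when the formula is satisfiable.

If $\Gamma$ is not independent, Theorem 3 gives a link and hence a wire. If $\Gamma$ is not separable, it gives an erasing wire or two lines on distinct intersecting sets. Apply Lemma 3 to a PSPACE-complete or NEXP-complete language, respectively, and then part 1 of Lemma 1.

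The resulting instance has $\upsilon^*\ge\kappa(1-\epsilon)$ on yes-instances and $\upsilon^*\le\kappa\epsilon$ on no-instances, with $\kappa$ known. Since $\epsilon$ is arbitrary, Theorem 1 follows.

For Theorem 2, use part 2 of Lemma 1 instead, with $\epsilon/2$ in both lemmas. When $n=2$, all clean links have the same set, so only wires are needed. Wires are available in either direction, and we let an agent that signals be the sender. ∎

### D.2 Proof of Corollary 1

Membership in NEXP is unchanged. Suppose $\Gamma$ is independent. The law of $(x_t,u_t)$ is then a product of $n$ local laws. Each can be accumulated by a depth-first traversal of that agent's observation histories, guessing an action at every node. So the problem is in PSPACE. It is PSPACE-hard because one agent alone can face a finite-horizon POMDP (Papadimitriou and Tsitsiklis 1987).

If $\Gamma$ is not separable, Theorem 1 applies. If it is separable but not independent, it has a clean link on some set $S'$. Take distinct $i,j\in S'$. Run Round B with $i$ as prover and $j$ as guesser, and place the checker's register in the hidden part of the local state of $i$.

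Transmissions on $S$ become local updates. Agent $i$ learns nothing about the checker beyond the bits sent on $S'$, which Round B already allows the prover to see. The proofs of Lemma 3 and of part 1 of Lemma 1 apply unchanged. ∎

### D.3 Proof of Proposition 1

The channel is a positive nonsingular $2\times2$ matrix, so it has a noisy link and Theorem 1(c) applies.

For the algorithm, write the outputs as $\pm1$ and fix a policy of agent 1. For $\alpha\in X^1\times U^1$, let $F_{t,\alpha}$ be the probability that its state and action at step $t$ equal $\alpha$, given its own outputs. Given the outputs of agent 2 instead, this probability has the Fourier expansion
$$H_{t,\alpha}(z^2)=\sum_{I\subseteq\{0,\dots,t-1\}}\varrho^{|I|}\,\widehat F_{t,\alpha}(I)\prod_{\tau\in I}z^2_\tau.$$
For every policy of agent 2, the value is
$$\frac1\ell\sum_{t,\alpha}\mathbb E\big\{H_{t,\alpha}(z^2)\,r_t(\alpha,x^2_t,u^2_t)\big\}.\tag{7}$$

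Let $\eta\doteq\epsilon/(2|X^1||U^1|)$, and choose $d=O(\log N)$ with $\varrho^d\le\eta/2$. Drop the terms with $|I|>d$. At most $D\doteq(\ell+1)^d$ coefficients remain, all in $[-1,1]$. Round them to multiples of $\eta/(2D)$.

By Parseval's identity, each $H_{t,\alpha}$ changes by at most $\eta$ in $L^2$. So (7) changes by at most $\epsilon/2$, for every policy of agent 2.

There are $\exp(N^{O(\log N)})$ possible lists of rounded coefficients. For each list, find a policy of agent 2 maximizing the modified (7), and then a best response of agent 1. Both take exponential time by backward induction on private histories. Return the pair with the best true value. The list obtained from an optimal policy of agent 1 yields a pair within $\epsilon$ of the optimum. ∎
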